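# POTL-Definability Depends on the Precedence Matrix, and Is Undecidable When the Matrix Is Not Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal logic POTL is equivalent to first-order logic on words structured by an operator precedence matrix. One language can be recognized under several matrices, and we ask whether the choice affects its definability. On finite words, it does. We give two complete matrices on ten letters that differ in one entry and recognize exactly the same operator precedence languages, but over which POTL defines different languages. We then prove that it is undecidable, and $\Sigma^0_1$-complete, whether a given visibly pushdown language is definable in POTL over some matrix. This holds for a fixed alphabet. The construction also yields a visibly pushdown language that is definable in POTL, but not in NWTL under any partition of its alphabet.

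*Key words and phrases:* Temporal Logic, Operator Precedence Languages, Visibly Pushdown Languages, First-Order Definability, Undecidability.

## 1. Introduction

Before a requirement can be model checked, it has to be written in the specification logic, so one wants to know which requirements the logic can express. For LTL the answer is classical. A regular language is definable in LTL iff it is definable in first-order logic (FO), iff it is aperiodic [13, 18, 21]. The condition concerns only the set of words, and it can be decided from an automaton.

Procedural programs call for logics on structured words. For Visibly Pushdown Languages (VPL) [3], the structure comes from a partition of the alphabet into calls, returns and internal letters, and the logic NWTL is FO-complete [2]. For the larger family of Operator Precedence Languages (OPL) [8, 10], it is computed by a parser driven by an operator precedence matrix (OPM). Chiari, Mandrioli and Pradella introduced the logic POTL for this setting and proved it FO-complete [5, 6].

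Their theorem compares two logics over the same matrix. The matrix, however, is chosen by the modeler, and one set of traces may be an OPL for many matrices. This suggests a question that does not seem to have been studied. *If a requirement is recognizable but not expressible in POTL, can it become expressible when the same traces are parsed differently? If so, can we tell when?*

We answer both parts for finite words. First, the matrix matters even when automata cannot see the difference. We give two complete matrices, differing in one entry, that have the same OPL but not the same POTL-definable languages (Theorem 4.4). Second, no algorithm decides whether a given VPL is definable in POTL over some matrix (Theorem 5.8). The existential quantification over the matrix is essential to the proof: we do not settle definability over the matrix of the given automaton.

Both results rest on the fact that a precedence parser, although it has no states, can compute. With a suitable matrix it evaluates Boolean expressions and leaves the results in the chain relation, where a formula can read them. For undecidability, we build a language that can be first-order only with this help. The matrices that provide the help also simulate a lossy Turing machine on another part of the language, and they recognize that part only if the machine uses bounded space.

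Section 2 recalls the background. Section 3 states the problem, presents the basic example and discusses earlier work. Section 4 proves dependence on the matrix, and Section 5 proves undecidability.

## 2. Operator Precedence Languages

Input words are finite and nonempty. An *OPM* on an alphabet $\Sigma$ is a partial function $M\colon\Sigma^2\to\{\lessdot,\doteq,\gtrdot\}$, and it is *complete* if it is total. The delimiter $\#$ satisfies $\#\lessdot a\gtrdot\#$ for all $a\in\Sigma$. A word $w=w_1\cdots w_n$ has positions $0,\dots,n+1$, with $w_0=w_{n+1}=\#$.

We describe the structure of $w$ through its parser. The stack holds positions, and initially contains $0$. Positions $j=1,\dots,n+1$ are treated in order.

- As long as the top position $i$ satisfies $w_i\gtrdot w_j$, it is removed: $j$ *pops* $i$.
- Then, if $j\le n$ and $i$ is on top, $j$ is *pushed on* $i$ if $w_i\lessdot w_j$. It is *shifted onto* $i$, which it replaces, if $w_i\doteq w_j$.

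The word is *compatible* with $M$ if no undefined entry between letters of $\Sigma$ is needed. A pair $i<j$ is an *arc* if $i$ is on top at some moment while $j$ is treated. The arc *encloses* the factor $w_{i+1}\cdots w_{j-1}$. The *chain relation* $\chi$ of [5] consists of the arcs with $j>i+1$. The enclosed factor is then the body of a chain with contexts $w_i$ and $w_j$.

The usual inductive definition of chains is left-right symmetric. Hence reversing $w$ preserves compatibility and reverses the arcs, provided that $M$ is replaced by its *mirror*, obtained by transposing $M$ and exchanging $\lessdot$ with $\gtrdot$.

An *operator precedence automaton* (OPA) over $M$ is this parser with a finite control, which saves its state at each push and reads it back at the corresponding pop. Its computation across a chain body uses nothing outside the body except the starting state and the two context letters. We write $\mathrm{OPL}(M)$ for the languages accepted by OPA over $M$.

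FO and monadic second-order (MSO) formulas over $M$ use the letter predicates, $<$ and $\chi$. A sentence defines the set of compatible words that satisfy it. We write $\mathrm{FO}(M)$ for the FO-definable languages. A POTL formula, with letters as atomic propositions, defines the set of compatible words that satisfy it at position $1$.

**Theorem 2.1.** *Let $M$ be an OPM.*

1. *The languages definable in POTL over $M$ are those of $\mathrm{FO}(M)$, and the translation of POTL into FO is effective [5, 6].*
2. *The languages definable in MSO over $M$ are those of $\mathrm{OPL}(M)$, and a deterministic OPA can be computed from a sentence [15].*

We therefore work with FO, and need only two POTL operators. The formula $\bigcirc^d\varphi$ holds at $i$ if $\varphi$ holds at $i+1$ and $w_i\lessdot w_{i+1}$ or $w_i\doteq w_{i+1}$. The formula $\chi_F^u\varphi$ holds at $i$ if $\varphi$ holds at some $j$ such that $\chi(i,j)$ and $w_i\gtrdot w_j$ or $w_i\doteq w_j$.

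A partition into calls, returns and internal letters induces a complete OPM [8]. Calls yield precedence ($\lessdot$) to calls and internal letters, and are equal in precedence ($\doteq$) to returns. All other letters take precedence ($\gtrdot$) over everything. The matched pairs of the nested word are the arcs with $w_i\doteq w_j$, so every NWTL-definable language is FO-definable over this matrix.

## 3. POTL-Definability

**Definition 3.1.** A language $L\subseteq\Sigma^+$ is *POTL-definable* if $L\in\mathrm{FO}(M)$ for some OPM $M$ on $\Sigma$, partial or complete.

### 3.1. Motivating Example

Let $A_0=\{o,t_0,t_1,t_2\}$, $B_0=\{z_0,y_0,z_1,y_1,z_2,y_2\}$ and $\Sigma_0=A_0\cup B_0$. The matrix $M_1$ is the following, with rows indexed by the left letter.

| | $o$ | $t_0$ | $t_1$ | $t_2$ | $z_0$ | $y_0$ | $z_1$ | $y_1$ | $z_2$ | $y_2$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $o$ | ⋖ | ⋖ | ⋖ | ⋗ | ⋖ | ⋖ | ⋖ | ⋖ | ⋗ | ⋗ |
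| $t_0$ | ⋖ | ⋗ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ | ⋖ | **[⋖]** | ⋗ |
| $t_1$ | ⋗ | ⋗ | ⋗ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ | ⋖ |
| $t_2$ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ |
| $z_0$ | ⋗ | ⋗ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ | ⋖ | ⋖ |
| $y_0$ | ⋗ | ⋗ | ⋖ | ⋗ | ⋗ | ⋗ | ⋖ | ⋖ | ⋗ | ⋗ |
| $z_1$ | ⋖ | ⋖ | ⋗ | ⋖ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ |
| $y_1$ | ⋗ | ⋗ | ⋗ | ⋖ | ⋗ | ⋗ | ⋗ | ⋗ | ⋖ | ⋖ |
| $z_2$ | ⋖ | ⋖ | ⋖ | ⋗ | ⋖ | ⋖ | ⋖ | ⋖ | ⋗ | ⋗ |
| $y_2$ | ⋖ | ⋖ | ⋗ | ⋗ | ⋖ | ⋖ | ⋗ | ⋗ | ⋗ | ⋗ |

The matrix $M_0$ differs only in the bracketed entry: it has $t_0\gtrdot z_2$. For Section 5 we also need $M_1'$, obtained from $M_1$ by setting all entries in $A_0\times A_0$ to $\lessdot$ and all entries in $B_0\times B_0$ to $\gtrdot$.

An *expression* is built from the constants $0,1$ with $\lor$ and $\land$. Put $\alpha_k=o\,t_0\,t_1^k\,t_2$ and $\gamma=z_2y_2\,z_1y_1\,z_0y_0$. The *code* $[e]$ of an expression $e$ is defined by

$$
\begin{aligned}
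[0]&=\alpha_2\,o\,\gamma, & [e_1\lor e_2]&=\alpha_3\,[e_1]\,[e_2]\,\gamma,\\
[1]&=\alpha_2\,t_0\,\gamma, & [e_1\land e_2]&=\alpha_5\,[e_1]\,z_2y_2\,[e_2]\,\gamma.
\end{aligned}
\tag{1}
$$

The exponents make codes well matched when $A_0$ is read as calls and $B_0$ as returns. Let $L_{\mathrm{true}}$ be the set of codes of true expressions.

**Lemma 3.2.** *Parse, with $M_1$ or $M_1'$, a word containing a factor $[e]$. The first letter $o$ of this factor stays on the stack while the factor is read. At the end of the factor, the letters above it are $t_0y_0$ if $e$ is true, and $y_0$ if $e$ is false.*

*Proof.* We use induction on $e$, and list the stack from that $o$ upwards. After $\alpha_k$ it is $o\,t_0t_1t_2$. Here we write a single $t_1$: under $M_1$ each copy pops the previous one, and under $M_1'$ all copies are pushed and later popped together.

Consider the effect of $z_2y_2$ when $t_1$ is covered by an optional $t_2$ followed by a word $u$ over $\{o,t_0,y_0,y_2\}$. The letter $z_2$ pops $o,y_0,y_2$ and $t_2$, and is stopped by $t_0$ and $t_1$. So it spares $t_2$ exactly when $u$ contains $t_0$. Then $y_2$ pops $z_2$ and what remains of $u$, and is pushed on $t_2$ or $t_1$. We apply this to each kind of expression.

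- For a constant, $u$ is $o$ or $t_0$.
- For $e_1\lor e_2$, the first letter of $[e_2]$ pops only the $y_0$ left by $[e_1]$. Thus $u$ contains $t_0$ iff $e_1$ or $e_2$ is true.
- For $e_1\land e_2$, the first letter of $[e_2]$ is pushed on $y_2$. The test is made twice, so $t_2$ survives iff both $e_1$ and $e_2$ are true.

The stack is now $o\,t_0t_1t_2y_2$ if $e$ is true, and $o\,t_0t_1y_2$ otherwise. Next, $z_1$ pops $y_2$, and either is stopped by $t_2$ or pops $t_1$. Then $y_1$ pops $z_1$, and also $t_2$ if present. This leaves $o\,t_0t_1y_1$ or $o\,t_0y_1$, respectively. In the same way, $z_0y_0$ leaves $o\,t_0y_0$ or $o\,y_0$. ∎

Thus, over $M_1$ and $M_1'$, a code $[e]$ satisfies

$$\theta:=\bigcirc^d\chi_F^u\,\#$$

iff $e$ is true: the formula says that position $2$ stays on the stack until the end. Without the parser's help, no formula can make this distinction.

**Lemma 3.3.** *Let $N$ be an OPM on an alphabet containing $\Sigma_0$, such that $t_2\lessdot o$, $t_2\lessdot t_0$ and $N(o,z_2)=N(t_0,z_2)\in\{\doteq,\gtrdot\}$. Then no language in $\mathrm{FO}(N)$ contains all codes of true expressions and no code of a false one.*

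*Proof.* Suppose that a sentence defines such a language. The letter distinguishing $[0]$ from $[1]$ is pushed on its left neighbor $t_2$, and is removed by its right neighbor $z_2$ with the same move in both cases. Hence changing the constants of an expression changes neither the compatibility of its code nor its arcs. All codes are compatible, since setting all constants to $1$ gives a true expression.

The parity of $k$ bits is computed by a formula of size $O(k^2)$ over $\land$, $\lor$ and literals. Substituting values for the literals gives codes of length $O(k^2)$, all with the same relations $<$ and $\chi$. Each letter depends on at most one bit. Expanding the quantifiers of the sentence now yields circuits for parity with unbounded fan-in, constant depth and polynomial size. Such circuits do not exist [1, 11]. ∎

### 3.2. Comparison with the state of the art

The completeness theorems of [5, 6] concern one matrix at a time, as does Pradella's recent study of canonical tree automata for OPL [20].

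The closest result comparing different matrices is due to Crespi Reghizzi, Guida and Mandrioli [7]: operator precedence grammars generating the same language are either all noncounting or all counting. Mandrioli, Pradella and Crespi Reghizzi [16] state that, for matrices without $\doteq$-cycles, noncounting is equivalent to FO-definability. Together, these statements would make FO-definability independent of the matrix. Theorem 4.4 refutes that conclusion with matrices that contain no $\doteq$ at all.

We attribute the conflict to the implication from noncounting to FO. That implication is known to fail on trees [12, 19], where true Boolean expressions are a standard counterexample (see, e.g., [4]). Lemma 3.3 is the counterpart of this known lower bound. The new point is that another parsing of the same words defeats it. We use neither [7] nor [16] in our proofs.

Deciding FO-definability over the matrix of a given automaton is a form of the corresponding problem for regular tree languages, which goes back to Thomas [23]. Our reduction does not address it. Kopczyński [14] proved another problem on VPL undecidable, namely separability by a regular language, but that problem involves two languages. The restarting lossy simulation in Section 5.3 adapts an idea from the undecidability proofs for boundedness of reset nets [9] and lossy counter machines [17].

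## 4. Dependence on the Matrix

Lemmas 3.2 and 3.3 already separate the logics of $M_0$ and $M_1$. We now show that their automata are equally powerful, on arbitrary words. The two parsers turn out to follow a common height function. This function is a variant, modulo $3$, of Floyd's precedence functions [10].

### 4.1. Heights

Let the *level* $\ell(a)$ of a letter be its subscript, with $\ell(o)=0$. Call $z_0,z_1,z_2$ *probes*, and put $\zeta(a)=1$ for probes and $\zeta(a)=0$ for other letters. Let $\delta(a,b)$ be the unique integer such that

$$\delta(a,b)\equiv\ell(b)-\ell(a)\pmod 3,\qquad -1\le\delta(a,b)-\zeta(a)\le1.$$

The table of $M_1$ has a short description. We have $a\lessdot b$ iff $\delta(a,b)\ge1$ or $(a,b)$ is one of the following pairs, with subscripts modulo $3$:

- $(t_d,y_d)$, $(t_0,o)$, or $(o,b)$ with $\ell(b)=0$, for which $\delta=0$;
- $(t_{d+1},z_d)$, for which $\delta=-1$.

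Consequently, in both $M_0$ and $M_1$,

$$a\lessdot b\ \Longrightarrow\ \delta(a,b)+\zeta(b)\ge\zeta(a),\qquad a\gtrdot b\ \Longrightarrow\ \delta(a,b)\le0.\tag{2}$$

For a word $w$ of length $n$, define the *height* by $h(1)=0$ and $h(i+1)=h(i)+\delta(w_i,w_{i+1})$ for $1\le i<n$. Put $f(i)=h(i)+\zeta(w_i)$. Neither function depends on the matrix, and positions of equal height have letters of equal level.

**Lemma 4.1.** *Let $(i,j)$ be an arc under $M_0$ or $M_1$, with $1\le i<j\le n$. Then $h(j)-h(i)=\delta(w_i,w_j)$. Moreover, $f(i)\le f(j)$ if $w_i\lessdot w_j$, and $h(j)\le h(i)$ if $w_i\gtrdot w_j$.*

*Proof.* The inequalities follow from the equality and (2). We prove the equality by induction on $j-i$, the case $j=i+1$ being the definition. If $j>i+1$, let $r$ be the last position popped by $j$ before $i$ is on top. There are no shifts, so $(i,r)$ and $(r,j)$ are arcs, and the letters $a,b,c$ at $i,r,j$ satisfy $a\lessdot b\gtrdot c$.

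The number $D=h(j)-h(i)=\delta(a,b)+\delta(b,c)$ is congruent to $\ell(c)-\ell(a)$. By (2),

$$D-\zeta(a)\le\delta(a,b)-\zeta(a)\le1,\qquad D-\zeta(a)\ge\delta(b,c)-\zeta(b)\ge-1.$$

Hence $D=\delta(a,c)$. ∎

In particular, $f$ is nondecreasing from the bottom of the stack to its top, leaving position $0$ aside.

**Lemma 4.2.** *Under $M_0$ or $M_1$, there are no positions $1\le i<i'<j'<j\le n$ such that $j$ is pushed on $i$, $j'$ is pushed on $i'$, $w_i=w_{i'}$, $w_j=w_{j'}$ and $h(i)=h(i')$.*

*Proof.* Suppose there are, and let $F=f(i)=f(i')$. Every position $r$ with $i<r\le j$ is placed above $i$, so $f(r)\ge F$. Call such a position *low* if $h(r)<F$. A low position is a probe of height $F-1$. All low positions therefore carry the same letter $z$. We observe:

(∗) If a low position is pushed on $m$, then $m$ is still on the stack when $j$ is pushed, and every position pushed on $m$ from then on, up to and including $j$, is low.

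Indeed, by Lemma 4.1, a position $r\le j$ that pops a low position is itself low. It is then pushed on the same $m$, because $w_m\lessdot z$.

When $i'$ is pushed, the stack from $i$ to $i'$ spells a $\lessdot$-cycle along which $f=F$. Two consecutive letters of this cycle that are neither $o$ nor probes have $\delta=0$, so they form a pair $(t_d,y_d)$. Such pairs cannot form a cycle. Hence some stack position $k$ with $i<k\le i'$ carries $o$ or a probe.

The position $k$ is popped by some $r\le j$. If $k$ is a probe, then $h(r)\le h(k)=F-1$. If $w_k=o$, then $h(r)<h(k)=F$, since $o\gtrdot b$ only when $\delta(o,b)=-1$. In both cases $r$ is low. It is pushed on some $m\ge i$. Since $j$ is pushed on $i$, (∗) gives that $m=i$ and that $j$ is low.

By Lemma 4.1, $h(j')=h(j)$, so $j'$ is low too. By (∗), $i'$ is still on the stack when $j$ is pushed. This is impossible, because $j$ is pushed on $i<i'$. ∎

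### 4.2. Translation of the Chain Relation

**Lemma 4.3.** *Let $\{M,M'\}=\{M_0,M_1\}$. The chain relation of $M$ is definable in MSO over $M'$.*

*Proof.* For $1\le j\le n$, let $P(j)$ be the position on which $j$ is pushed under $M$, and put $P(n+1)=0$. The $M$-arcs ending at $j$ start at the elements of

$$j-1,\ P(j-1),\ P(P(j-1)),\ \dots\tag{3}$$

down to and including $P(j)$. So it suffices to define $P$.

For $1\le i<j\le n$, let $\mathrm{near}(i,j)$ mean that $h(j)-h(i)=\delta(w_i,w_j)$, and that some increasing path of $M'$-arcs from $i$ to $j$ has all its heights in $[h(i)-1,\,h(i)+3]$. This is expressible in MSO over $M'$. One guesses the path as five sets, one for each relative height, and checks consecutive elements using Lemma 4.1.

We claim that $\mathrm{near}(i,j)$ holds when $i=P(j)\ge1$. The equality is Lemma 4.1, and it gives $h(j)\le h(i)+2$. Every $r\in[i,j]$ has $f(r)\ge f(i)$, and hence $h(r)\ge h(i)-1$. Take a shortest increasing path of $M'$-arcs from $i$ to $j$. A $\lessdot$-arc followed by a $\gtrdot$-arc can be replaced by a single arc, so the path consists of $\gtrdot$-arcs followed by $\lessdot$-arcs. On the first part $h(r)\le h(i)$. On the second, $h(r)\le f(r)\le f(j)\le h(i)+3$. This proves the claim.

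Mark each position $j$ with the letter $w_{P(j)}$, and with the set of letters of the positions pushed on $j$ under $M$. These marks determine $P$ by the following rule. If the first mark of $j$ is $\#$, then $P(j)=0$. Otherwise, $P(j)$ is the largest $i<j$ such that

- $\mathrm{near}(i,j)$ holds;
- $w_i$ is the first mark of $j$;
- $w_j$ belongs to the second mark of $i$.

Indeed, $P(j)$ has these properties. A larger $i'$ having them would have the same letter and height as $P(j)$, and some $j'$ with $w_{j'}=w_j$ would be pushed on $i'$. Since $i'$ is popped before $j$ is pushed, $j'<j$. This contradicts Lemma 4.2.

The MSO formula guesses the marks and obtains a candidate function by this rule. It checks, for each $j\le n$, that the candidate value at $j$ exists and is the first element of (3) whose letter yields precedence to $w_j$ in $M$. Here (3) is computed with the candidate function. The true marks pass this check. By induction on $j$, any candidate that passes it equals $P$. ∎

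**Theorem 4.4.** *The complete matrices $M_0$ and $M_1$ have ten letters and differ in one entry. They satisfy $\mathrm{OPL}(M_0)=\mathrm{OPL}(M_1)$. However, the language defined by $\bigcirc^d\chi_F^u\#$ over $M_1$ is not definable in POTL over $M_0$.*

*Proof.* The equality follows from Lemma 4.3 and Theorem 2.1(2). By Lemma 3.2, the codes in the language are exactly those of true expressions. Lemma 3.3 applies to $M_0$, and we conclude by Theorem 2.1(1). ∎

## 5. Undecidability

Fix a deterministic Turing machine $U$, with one tape infinite to the right, such that the set of nonempty inputs on which $U$ visits finitely many cells is $\Sigma^0_1$-complete. A universal machine that visits a new cell after each simulated step will do. We say that $U$ is *bounded* on these inputs. Configurations of $U$ are written as words over an alphabet $\Delta$, with one letter per cell.

For each input $x$ we build a VPL

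$$L_x=L_{\mathrm{force}}\cup L_{\mathrm{true}}\cup L_{\mathrm{run}}(x).$$

The first part leaves two choices for the relevant entries of the matrix. The second part excludes one of them. The third part is definable under the remaining choice exactly when $U$ is bounded on $x$.

**The alphabet.** Let $A_1$ contain two *markers* $\mathsf m_0,\mathsf m_1$ and the *cells* $(\sigma,\tau)_\kappa$, for $\sigma\in\Delta\cup\{\varepsilon\}$, $\tau\in\Delta$ and $\kappa\in\{0,1\}$. Such a cell *reads* $\sigma$ and *writes* $\tau$. The subscript of a marker or cell is its *color*. Let $B_1$ contain an *idle* letter $\iota$, and a copy $\bar a$, with the same color, of each marker $a$ and each cell $a$ that does not read $\varepsilon$. For a cell $a$ that reads $\varepsilon$, put $\bar a=\iota$.

With two more letters $p$ and $q$, the calls and returns of our alphabet $\Sigma=A\cup B$ are

$$A=A_0\cup A_1\cup\{p\},\qquad B=B_0\cup B_1\cup\{q\}.$$

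Let $M_{\mathrm{vp}}$ be the matrix of this partition. The *balance* of a word is its number of calls minus its number of returns.

**The matrices.** Call an OPM $N$ on $\Sigma$ *oriented* if it is $\lessdot$ on $A\times A$, is $\gtrdot$ on $B\times B$, and is defined on $A\times B$. Its *sign* $s_N\colon A\times B\to\{1,0,-1\}$ takes the values $1,0,-1$ on the entries $\lessdot,\doteq,\gtrdot$, respectively.

Under an oriented matrix, the sequence of calls on the stack evolves according to the sign alone. A call is added to the sequence. A return $b$ removes top calls $a$ as long as $a\gtrdot b$, and then removes one more if that call satisfies $a\doteq b$. The matrix $M_{\mathrm{vp}}$ is oriented, with sign $0$.

We define another complete oriented matrix $M_*$, with sign $s_*$. It agrees with $M_1'$ on $\Sigma_0$. On $A_1\times B_1$ it is given by the following rules, where $\bar a'\ne\iota$:

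- $a\lessdot\iota$ for all $a\in A_1$;
- $a\doteq\bar a'$ if $a$ and $a'$ are both markers;
- $a\doteq\bar a'$ if $a$ and $a'$ are both cells, and either they have the same color or $a$ writes what $a'$ reads;
- $a\gtrdot\bar a'$ otherwise.

All remaining entries in $A\times B$ are $\doteq$, and all remaining entries in $B\times A$ are $\gtrdot$.

### 5.1. Forcing the Matrix

**Lemma 5.1.** *Let $N$ be any OPM on $\Sigma$, and let $L\in\mathrm{OPL}(N)$ contain only words of balance $0$. There is a constant $C$ such that every factor enclosed by an $N$-arc in a word of $L$ has balance in $[-C,C]$.*

*Proof.* Fix an OPA for $L$. Associate with a chain body in an accepting run its two context letters and the states before and after it. Bodies with the same four data can be exchanged without affecting acceptance, so they have the same balance. There are finitely many such quadruples. ∎

For $a\in A$ and $b\in B$, let $\langle a,b\rangle$ be the *block* $p\,a\,b\,q$. Let $T$ be the finite set consisting of

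- the words $\langle a,b\rangle$ with $s_*(a,b)=0$;
- the words $\langle a,b\rangle\langle a',b'\rangle$ with $s_*(a,b)=1$ and $s_*(a',b')=-1$;
- the word $p\,o\,t_0z_0\,q\,q$.

We define

$$L_{\mathrm{force}}=\{uq^{|u|}\mid u\in A^+\}\ \cup\ \{p^{|v|}v\mid v\in B^+\}\ \cup\ \{p^nw^mq^n\mid w\in T,\ n,m\ge1\}.$$

**Lemma 5.2.** *$L_{\mathrm{force}}\in\mathrm{FO}(M_*)$.*

*Proof.* The languages $A^+q^+$, $p^+B^+$ and $p^+w^+q^+$ for $w\in T$ are star-free, since no word of $T$ is a proper power. They are thus FO-definable with $<$ alone. Under $M_*$, we have $p\doteq b$ for every return $b$, and $a\doteq q$ for every call $a$. Each $w\in T$ removes all its own calls and no earlier call. Hence each part of $L_{\mathrm{force}}$ is obtained from one of these star-free languages by requiring an arc between the first and the last letter. ∎

**Lemma 5.3.** *Let $L\supseteq L_{\mathrm{force}}$ contain only words of balance $0$. If $L\in\mathrm{FO}(N)$, then $N$ is oriented, and $s_N=0$ or $s_N=s_*$.*

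*Proof.* By Theorem 2.1, $L\in\mathrm{OPL}(N)$. Take $C$ from Lemma 5.1.

*Step 1: $q\gtrdot q$.* Consider $p^nq^n\in L$ for large $n$. If $q\lessdot q$, an arc encloses $q^{n-1}$, contrary to Lemma 5.1. If $q\doteq q$, an accepting OPA repeats a state while shifting the $q$'s. It then accepts a word with additional $q$'s, which has nonzero balance.

*Step 2: $N$ is oriented.* Let $a,a'\in A$, and consider $(aa')^nq^{2n}\in L$. By Step 1, each $q$ after the first pops its predecessor. If one $q$ is pushed on a position, all later ones are pushed on the same position. The resulting arcs enclose factors of distinct balances, so at most $2C+1$ of the $q$'s are pushed.

The other $q$'s are shifted onto distinct positions of the prefix $(aa')^n$. For large $n$, these include three consecutive positions. All three are on the stack at the end of the prefix. Hence $a\lessdot a'$ and $a\doteq q$.

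The reversal of $L$ is FO-definable over the mirror of $N$. Apply the same two steps to it, exchanging $A$ with $B$ and $p$ with $q$. We obtain $b\gtrdot b'$ and $p\doteq b$ for all $b,b'\in B$. Finally, each pair in $A\times B$ occurs as a factor of a word in $T$, so its entry is defined.

*Step 3: the sign.* Suppose the calls on the stack are $p^k$. After a block $\langle a,b\rangle$ they are $p^{\max(0,\,k+s_N(a,b))}$, as the three cases show:

- if $a\lessdot b$, then $q$ removes $a$, and the new $p$ remains;
- if $a\doteq b$, then $b$ removes $a$, and $q$ removes the new $p$;
- if $a\gtrdot b$, then $b$ removes both $a$ and the new $p$, and $q$ removes an older $p$ if there is one.

Let $w\in T$ consist of one or two blocks. Let $g$ be the sum of their signs under $N$, and consider $p^nw^nq^n$ with $n>C$.

If $g>0$, no block has negative sign. The first $n$ positions then stay on the stack until the final delimiter, so an arc encloses $w^nq^n$, of balance $-n$. If $g<0$, no block has positive sign, and no call remains after $p^nw^n$. The next $q$ is pushed on position $0$, so an arc encloses $p^nw^n$, of balance $n$. Both cases are impossible, so $g=0$.

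Thus $s_N$ vanishes wherever $s_*$ does, and it takes opposite values on any two entries where $s_*$ is $1$ and $-1$. Therefore $s_N=c\,s_*$ for some $c\in\{1,0,-1\}$.

If $c=-1$, then $t_0\lessdot z_0$. The word $w=p\,o\,t_0z_0\,q\,q$ then leaves a new $p$ on the stack and removes no earlier call. This is excluded just as $g>0$ was. ∎

### 5.2. Boolean Expressions

**Lemma 5.4.** *$L_{\mathrm{true}}\in\mathrm{FO}(M_*)$.*

*Proof.* By Lemma 3.2, it suffices to define the set of all codes and conjoin $\theta$. Let $\mu(i,j)$ say that $w_iw_{i+1}=o\,t_0$, that $w_j=y_0$, and that $(i,j)$ or $(i+1,j)$ is an arc.

In a code, $o\,t_0$ occurs only at the beginning of a subcode, and $y_0$ only at the end of one. By the proof of Lemma 3.2, this $y_0$ pops only letters $z_0$ and $t_1$, and is pushed on the first or second position of its own subcode. So, on codes, $\mu$ relates exactly the endpoints of subcodes.

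Consider the FO sentence that requires $\mu$ between the first and the last letter, together with the following condition. Whenever $\mu(i,j)$ holds, $w_i\cdots w_j$ has one of the four forms in (1), with $[e_1]$ and $[e_2]$ replaced by factors whose endpoints satisfy $\mu$. Every code satisfies this sentence. Conversely, in any model, induction on length shows that every factor whose endpoints satisfy $\mu$ is a code. ∎

### 5.3. Lossy Computations

Fix an input $x$. For $n\ge|x|$, let $I_n\in\Delta^n$ be the initial configuration of $U$ on $x$, padded with blanks. A configuration *overflows* if the next move would take the head beyond its last cell.

A *round* $\rho$ is a sequence of cells of one color, followed by the marker of that color. Let $\mathrm{in}(\rho)$ and $\mathrm{out}(\rho)$ be the words that its cells read and write. We use two kinds of rounds.

- In a *step*, no cell reads $\varepsilon$, $\mathrm{in}(\rho)$ is a configuration, and $\mathrm{out}(\rho)$ is its successor on the same tape cells.
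- In a *restart*, exactly the last cell reads $\varepsilon$, $\mathrm{in}(\rho)$ is an overflowing configuration of some length $n\ge|x|$, and $\mathrm{out}(\rho)=I_{n+1}$.

Let $\rho_0$ be the round of color $0$ that reads $\varepsilon$ and writes $I_{|x|}$. A *schedule* is a word $\rho_0\rho_1\cdots\rho_m$ with $m\ge1$, in which each $\rho_i$ with $i\ge1$ is a step or a restart of color $i\bmod2$.

We impose no relation between the contents of successive rounds. The set of schedules is therefore FO-definable with $<$ alone, effectively in $x$. The sentence checks local conditions, and that each configuration contains one head.

A round $\rho_i$ of a schedule is *live* if $\mathrm{in}(\rho_k)$ is a scattered subword of $\mathrm{out}(\rho_{k-1})$ for all $1\le k\le i$. In particular, $\rho_0$ is live.

**Lemma 5.5.** *The lengths of live rounds, over all schedules, are bounded iff $U$ is bounded on $x$.*

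*Proof.* [⇒] Suppose $U$ is not bounded on $x$. Then the computation from each $I_n$ eventually overflows. Concatenating these computations, with a restart after each, gives arbitrarily long live rounds.

[⇐] Suppose $U$ stays within $S\ge|x|$ cells. Assume that some live round writes more than $S$ letters, and take the first such round $\rho_i$ in its schedule. It reads at most $S$ letters, so it is a restart that reads exactly $S$.

Let $\rho_k$ be the last earlier restart, or $\rho_0$ if there is none. From $\mathrm{out}(\rho_k)$ to $\mathrm{in}(\rho_i)$, lengths never increase. They start at most at $S$ and end at $S$, so no letter is lost. Hence $\mathrm{out}(\rho_k)=I_S$, and the computation from $I_S$ overflows, a contradiction. ∎

Writing $u^R$ for the reversal of $u$, we define

$$L_{\mathrm{run}}(x)=\{(\rho_0\rho_1\cdots\rho_m)^R\ \iota^{|\rho_0|}\ \bar\rho_1\cdots\bar\rho_m\mid\rho_0\rho_1\cdots\rho_m\text{ is a schedule}\}.$$

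In such a word, the *twin* of a return is the call matched with it by $M_{\mathrm{vp}}$, that is, its mirror position.

Now parse the word with an oriented matrix of sign $s_*$. After the calls have been read, the stack spells the schedule from the top down. Idle returns remove no call. Every other return pops calls until it reaches one that is equal to it in precedence, and is shifted onto that call, its *partner*. The next proof also shows that partners exist.

**Lemma 5.6.** *Parse a word of $L_{\mathrm{run}}(x)$ with an oriented matrix of sign $s_*$, and let $1\le i\le m$.*

1. *The cell returns of $\bar\rho_i$ first take some number of partners in $\rho_{i-1}$, none if $\rho_{i-1}$ is not live. The remaining ones take consecutive cells of $\rho_i$, starting from its first cell.*
2. *The partner of the marker return of $\bar\rho_i$ is the marker of $\rho_{i-1}$ if $\rho_i$ is live, and the marker of $\rho_i$ otherwise.*

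*Proof.* We use induction on $i$. When $\bar\rho_i$ begins, the calls on the stack are $\rho_{i-1}\rho_i\cdots\rho_m$ if $\rho_{i-1}$ is live, and $\rho_i\cdots\rho_m$ otherwise. This is immediate for $i=1$, and follows from the second claim for $i-1$ when $i>1$.

If $\rho_{i-1}$ is not live, neither is $\rho_i$. Colors agree, so every non-idle return takes its twin.

If $\rho_{i-1}$ is live, its color differs from that of $\bar\rho_i$. The cell returns therefore search greedily for $\mathrm{in}(\rho_i)$ as a scattered subword of $\mathrm{out}(\rho_{i-1})$. The search succeeds iff $\rho_i$ is live. In that case, the marker return pops the remaining cells of $\rho_{i-1}$ and takes its marker.

If the search fails, some cell return pops the rest of $\rho_{i-1}$, including its marker. This return and the following cell returns take consecutive cells of $\rho_i$, because colors now agree. The marker return then takes the marker of $\rho_i$. ∎

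**Lemma 5.7.** *If $U$ is bounded on $x$, then $L_{\mathrm{run}}(x)\in\mathrm{FO}(M_*)$.*

*Proof.* We first define the twin relation by an FO formula over $M_*$ that is correct on the suffix $\bar\rho_1\cdots\bar\rho_m$ of every word of $L_{\mathrm{run}}(x)$. The partner relation is FO-definable, since it consists of the arcs whose letters are equal in precedence.

For a cell return $j$ in $\bar\rho_i$, let $k(j)$ count the cell returns of $\bar\rho_i$, up to and including $j$, whose partners have the other color. By Lemmas 5.5 and 5.6, $k(j)$ is bounded by a constant depending only on $x$. Since rounds are delimited by markers, each condition $k(j)=k$ is FO-definable.

Recall that the schedule occurs reversed in the word. Lemma 5.6 gives the following description of twins.

- For a cell return $j$ whose partner has its own color, the twin lies $k(j)$ positions to the left of the partner.
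- For any other cell return $j$, the twin lies $k(j)$ positions to the left of the nearest marker to the left of the partner.
- For a marker return, the twin is the nearest marker of its own color at or to the left of its partner.
- For an idle return, the twin lies immediately to the right of the twin of the next letter, which is a marker return.

All these conditions are first-order.

The defining sentence says that the word has the form $u\,\rho_0^R\,\iota^{|\rho_0|}\,v$, where $\rho_0u^R$ is a schedule and $v\in B_1^+$. It also says that the formula above defines an order-reversing bijection between the positions of $v$ and those of $u$, pairing each letter $a$ of $u$ with $\bar a$. Every word of $L_{\mathrm{run}}(x)$ satisfies the sentence. Conversely, the existence of any such bijection implies $v=\overline{u^R}$, so every model belongs to $L_{\mathrm{run}}(x)$. ∎

### 5.4. Concluding Proof

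**Theorem 5.8.** *There is a fixed alphabet of calls and returns for which the following problem is $\Sigma^0_1$-complete: given a visibly pushdown automaton on finite words, is its language definable in POTL over some OPM? This remains true if only complete matrices are allowed, and if the automaton accepts only well-matched words.*

*Proof.* The words of $L_x$ are well matched, and a visibly pushdown automaton for $L_x$ can be computed from $x$. This is immediate for $L_{\mathrm{force}}$. For $L_{\mathrm{true}}$, equations (1) give a grammar with one nonterminal per truth value, whose right-hand sides are well matched. For $L_{\mathrm{run}}(x)$, the automaton checks the schedule in its finite control and pushes the expected returns. VPL are effectively closed under union [3].

We show that $L_x$ is POTL-definable iff $U$ is bounded on $x$.

[⇐] By Lemmas 5.2, 5.4 and 5.7, $L_x\in\mathrm{FO}(M_*)$, and $M_*$ is complete.

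[⇒] Let $L_x\in\mathrm{FO}(N)$. By Lemma 5.3, $N$ is oriented, with sign $0$ or $s_*$. Every word of $L_{\mathrm{force}}\cup L_{\mathrm{run}}(x)$ has a letter outside $\Sigma_0$, so the codes in $L_x$ are exactly those of true expressions. Lemma 3.3 excludes sign $0$. Thus

$$N\text{ is oriented and }s_N=s_*.\tag{4}$$

Take a schedule whose last round $\rho_m$ is live, and consider its word in $L_{\mathrm{run}}(x)$. By Lemma 5.6, an arc joins the marker of $\rho_{m-1}$ to the last letter. Exactly $|\rho_m|$ letters, all calls, precede that marker. The arc therefore encloses a factor of balance $-|\rho_m|$.

Every live round other than $\rho_0$ is the last round of some schedule. So Lemma 5.1 bounds the lengths of live rounds, and $U$ is bounded on $x$ by Lemma 5.5.

This proves hardness. For membership in $\Sigma^0_1$, enumerate the pairs of a matrix and a POTL formula, and translate each into a deterministic OPA by Theorem 2.1. Determinize the given automaton [3], and compare the two languages. Equivalence of deterministic pushdown automata is decidable [22]. ∎

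**Corollary 5.9.** *Some VPL is POTL-definable, but is not definable in NWTL under any partition of its alphabet.*

*Proof.* Take $L_x$ with $U$ bounded on $x$. By (4), every $N$ with $L_x\in\mathrm{FO}(N)$ has $t_0\lessdot t_0$ and $t_0\gtrdot z_0$. In the matrix of a partition, the first relation makes $t_0$ a call, which excludes the second. ∎

**Corollary 5.10.** *There are two POTL-definable VPL, over the same partition, whose union is not POTL-definable.*

*Proof.* Take $x$ on which $U$ is not bounded. We have $L_{\mathrm{force}}\cup L_{\mathrm{true}}\in\mathrm{FO}(M_*)$. Also $L_{\mathrm{run}}(x)\in\mathrm{FO}(M_{\mathrm{vp}})$, by the sentence of Lemma 5.7 with the $\doteq$-arcs of $M_{\mathrm{vp}}$ as the twin relation. Their union is $L_x$. ∎

**Corollary 5.11.** *For POTL-definable VPL over $\Sigma$, the length of a shortest defining formula, over any matrix, has no computable bound in the size of a visibly pushdown automaton.*

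*Proof.* Such a bound would make the enumeration in the proof of Theorem 5.8 finite. ∎

## 6. Conclusions

On finite words, the FO-completeness of POTL is relative to the parsing in a strong sense. Two matrices may be interchangeable for automata and for MSO, and still give POTL different expressive power. When the choice of the matrix is left open, definability is undecidable even for well-matched VPL.

Two natural problems remain. The first is whether one can decide, for two complete matrices $M$ and $M'$, if $\mathrm{FO}(M)=\mathrm{FO}(M')$. The second is whether POTL-definability is decidable for one-turn VPL, in which no call follows a return. Our reduction does not cover them, since the Boolean expressions need unbounded branching.
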